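\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Cut}{\operatorname{Cut}}

\begin{document}
\title{Trace reconstruction for random strings in optimal time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A trace of a bit string is a copy corrupted by independent random insertions and deletions. Holden, Pemantle, Peres and Zhai showed that a uniformly random string of length $n$ can be recovered from $\exp(O(\log^{1/3}n))$ traces in time $n^{1+o(1)}$. We give an algorithm with expected running time $O(n\log n)$, for all insertion and deletion probabilities. This is optimal: if the deletion probability is positive, every algorithm must read $\Omega(n\log n)$ trace bits, however many traces it is offered. The same algorithm needs only $O(\log n)$ times as many traces as it takes to distinguish two worst-case strings of length $O(\log n)$, or polylogarithmically many if that is more. For the deletion channel this is $\exp((\log\log n)^{O(1)})$ traces.

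The algorithm leaves most of its input unread. It follows $O(\log n)$ traces closely and consults the others only near difficult parts of the string. Traces are cut at points sampled from a posterior distribution, which makes the alignment almost exact in law.
\end{abstract}

\section{Introduction}

An estimation procedure has two costs, the data it requires and the time it takes, and one would like a single procedure to minimize both. We study this question for the {\bf insertion-deletion channel} with parameters $q,q'\in[0,1)$. In front of each bit of an input string $\x$, the channel places $v\ge0$ uniform bits with probability $(1-q')(q')^v$. It then deletes every bit with probability $q$. All these choices are independent, and the output is called a {\bf trace}. The {\bf trace reconstruction problem} is to determine $\x$ from independent traces. In the worst case $\x$ is arbitrary. In the average case, which is our subject, it is uniform among strings of length $n$.

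Holden, Pemantle, Peres and Zhai \cite{HPPZ} solved the average case with $\exp(O(\log^{1/3}n))$ traces in time $n^{1+o(1)}$. Rubinstein \cite{Rub} reduced the number of traces to $\exp(\widetilde O(\log^{1/5}n))$, in time $n^{1+o(1)}$ for $q<1/2$ and in polynomial time otherwise.

To state our result, let $\mu_u$ be the law of a trace of $u$. Let $D(m)$ be the least $N$ such that
\[
\TV(\mu_u^{\otimes N},\mu_v^{\otimes N})\ge 2/3\qquad\text{for all distinct strings $u,v$ of length $m$.}
\]
Up to a constant factor, $D(m)$ is at most the number of traces used by any worst-case method for length $m$, whatever its running time.

\begin{theorem}\label{thm:main}
For all $q,q'\in[0,1)$ there are a constant $C$ and a randomized algorithm with the following property. Let $n$ be large, let $m=\lceil C\log n\rceil$, and let $N\ge\max\{D(m),m^C\}$ be an integer. Given $n$, $N$ and access to $CmN$ traces of a uniformly random string $\x$ of length $n$, the algorithm outputs $\x$ with probability at least $1-1/n$. Its expected running time is $O(n\log n)$.
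\end{theorem}

Both costs have matching lower bounds.

\begin{theorem}\label{thm:lower}
Let $\x$ be a uniformly random string of length $n$.
\begin{enumerate}
\item[(a)] If $q>0$, there is $c>0$ such that any algorithm which reads at most $cn\log n$ bits, chosen adaptively from an unlimited supply of traces, outputs $\x$ with probability $o(1)$.
\item[(b)] Let $m=\lfloor\frac14\log n\rfloor$. Any algorithm which uses at most $m(D(m)-1)$ traces outputs $\x$ with probability $o(1)$.
\end{enumerate}
\end{theorem}

Thus for $q>0$ the time complexity of the average case is $\Theta(n\log n)$. It is attained with a number of traces that is optimal apart from the constants inside and outside $D$ and the floor $m^C$. We do not determine $D$ itself. The worst-case bounds recalled in Section~\ref{sec:related} give the following.

\begin{corollary}\label{cor}
A random string can be reconstructed with probability $1-1/n$ in expected time $O(n\log n)$ from
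\[
\exp\big(O((\log\log n)^3(\log\log\log n)^6)\big)
\]
traces if $q'=0$, and from $\exp(O(\log^{1/5}n\,(\log\log n)^7))$ traces for all $q,q'$.
\end{corollary}

For the deletion channel $D$ grows faster than any polynomial \cite{OAIlow}. By Theorem~\ref{thm:lower}(b), the traces must then have total length $n(\log n)^{\omega(1)}$. The bound $O(n\log n)$ is therefore out of reach for any method that reads all of its input.

Section~\ref{sec:related} discusses earlier work, Section~\ref{sec:problem} fixes the model, and Sections~\ref{sec:outline} and~\ref{sec:notation} give an outline and notation. Sections~\ref{sec:test} to~\ref{sec:align} build the parts of the algorithm. The two theorems are proved in Sections~\ref{sec:main} and~\ref{sec:lower}.

\section{Related work}\label{sec:related}

Batu, Kannan, Khanna and McGregor \cite{BKKM} reconstructed random strings for $q=O(1/\log n)$. Holenstein, Mitzenmacher, Panigrahy and Wieder \cite{HMPW} handled small constant $q$ with polynomially many traces, and Peres and Zhai \cite{PZ} obtained $\exp(O(\log^{1/2}n))$ for $q<1/2$. The results of \cite{HPPZ,Rub} followed. Rubinstein's argument is a reduction to a shifted version of the worst-case problem, in which the input is infinite, the traces have random starting points, and some samples are false. It loses a polynomial in the number of traces. Theorem~\ref{thm:main} uses only the ordinary worst-case problem, and needs no efficient algorithm for it.

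In the worst case, De, O'Donnell and Servedio \cite{DOS} and Nazarov and Peres \cite{NP} showed that $\exp(O(m^{1/3}))$ traces suffice for length $m$. Chase \cite{Chase} improved the exponent to $1/5$ for deletions, and Rubinstein \cite{Rub} proved the bound $\exp(O(m^{1/5}\log^7m))$ for all $q,q'$. For the deletion channel, Burudgunte, Valiant and Wang \cite{BVW} proved a quasipolynomial bound. Preprints of OpenAI give the upper bound $\exp(O((\log m)^3(\log\log m)^6))$ \cite{OAIup}, a quasipolynomial-time algorithm \cite{OAItime}, and the lower bound $m^{\Omega(\log\log m)}$ for $q\in(0,1)$ \cite{OAIlow}. The last bound also holds for $D$, because $O(mD(m))$ traces suffice for reconstruction. The proofs of our two theorems use only the $\exp(O(m^{1/3}))$ bound and its underlying estimate \eqref{eq:mean}.

Several of our tools have earlier sources. From \cite{HPPZ} we take the plan of aligning on the known prefix, reusing earlier alignments, and vetting substrings by simulation. The linear program for bit statistics comes from \cite{HMPW}. Lemma~\ref{lem:affinity} is related to the correlation test of \cite{HPPZ} and to the theorem of Jeong and Pernice \cite{JP} that uniform codes have positive rate on the deletion channel. Subword counts were estimated from deletion traces by Chen, De, Lee, Servedio and Sinha \cite{CDLSS}, and with positional weights by Mazooji and Shomorony \cite{MS}. Lemma~\ref{lem:counts} is a version with insertions. Posterior alignment by dynamic programming \cite{DM}, switching two paths where they meet \cite{KM}, and estimation by pairwise tests \cite{Birge} are classical. Theorem~\ref{thm:lower}(b) is essentially the argument of \cite{MPV,HL}, and is included for completeness.

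\section{The reconstruction problem and its cost}\label{sec:problem}

The parameters $q,q'$ are fixed and known. An algorithm has random access to the traces: a {\bf probe} names a trace and an index, and returns the bit at that index, or a blank if the trace is shorter. Each probe, random draw, memory access, and arithmetic operation on real numbers takes unit time. Probabilities and expectations include the randomness of $\x$, of the channel, and of the algorithm. Theorem~\ref{thm:lower}(a) counts only probes.

\section{Outline of proof}\label{sec:outline}

We recover $\x$ from left to right, using three procedures.

\begin{enumerate}
\item {\em Cutting.} Suppose a typical substring $\w$ of $\x$ is known. The point of a trace that corresponds to the middle of $\w$ cannot in general be found exactly. We sample it from its posterior distribution given a short piece of the trace. The two parts of the trace then have the law of traces of the two parts of $\x$, up to an error exponentially small in $|\w|$. The reason is that two posterior samples of the alignment meet on both sides of the cut.

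\item {\em Decoding.} After a cut at distance $s$ before the next unknown bit, bit statistics reveal that bit from $e^{O(s^{1/3})}\log n$ traces. Usually a constant $s$ will do. In rare places $s$ is so large that we do not have enough traces. There we find a substring to the {\em right} of the unknown bit, cut a second time, and solve an ordinary worst-case instance of length $O(\log n)$.

\item {\em Tracking.} We keep about $2^{j/5}\log n$ traces aligned at checkpoints $2^j$ apart. A trace drifts by only about $2^{j/2}$ between checkpoints, so it can be realigned without reading most of it. The costs form a convergent series. Level $j+1$ is needed for decoding at only a fraction $e^{-\Omega(j^2)}$ of the positions.
\end{enumerate}

\section{Notation for the channel}\label{sec:notation}

Bits take the values $\pm1$, and $\x[i,j)=(x_i,\dots,x_{j-1})$. Positive constants $c,C$ depend only on $q,q'$ and may change from line to line. Logarithms are natural. We write $\P_\x$ and $\E_\x$ when the input is fixed. Inputs are infinite strings unless a length is specified.

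As in \cite{HPPZ}, we view the channel as a machine with a pointer into the input, making independent {\bf moves}. A move is a deletion (advance the pointer), an insertion (write a uniform bit), or a copy (write the current bit and advance), with respective probabilities
\[
a=\frac{q(1-q')}{1-qq'},\qquad b=\frac{q'(1-q)}{1-qq'},\qquad p=\frac{(1-q)(1-q')}{1-qq'}>0 .
\]
This results from ignoring the bits that are inserted and then deleted. On a finite input the machine stops when the pointer reaches the end.

The output is $Z=(Z_1,Z_2,\dots)$. A {\bf step} is a run of zero or more deletions followed by a move that writes a bit. A {\bf path} is a starting position and a sequence of steps, without the values written. It is independent of the input. Let $S_j$ be the pointer after $j$ steps, and let $\tau_g$ be the number of bits written when the pointer first equals $g$. Then $Z_1,\dots,Z_{\tau_g}$ is a trace of $\x[0,g)$, and the rest of $Z$ is a trace of $\x[g,\infty)$. Given $\x$, the two are independent. The sequences $S$ and $\tau$ are random walks whose increments have exponential tails and means $\nu=(a+p)/(b+p)$ and $1/\nu$. We apply Bernstein's inequality to them without comment.

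The integer $t$ is always larger than a suitable constant, and we associate with it the lengths
\[
h_0=\lfloor2\nu t\rfloor,\qquad h=\lfloor5\nu t\rfloor,\qquad \ell=\lfloor12\nu t\rfloor .
\]

\section{The likelihood test}\label{sec:test}

\begin{lemma}\label{lem:affinity}
Let $\x$ be uniform, and put $P_\x(z)=\P_\x((Z_1,\dots,Z_t)=z)$. There is $c_0>0$ such that
\[
\alpha_t:=\E\sum_{z\in\{\pm1\}^t}\sqrt{2^{-t}P_\x(z)}\le Ce^{-c_0t}.
\]
\end{lemma}

\begin{proof}
Let $P$ be the law of $(\x,z)$ when $z=(Z_1,\dots,Z_t)$, and $Q$ its law when $z$ is uniform and independent of $\x$. By Cauchy--Schwarz, $\alpha_t$ is nonincreasing and $\alpha_t\le P(E^c)^{1/2}+Q(E)^{1/2}$ for every event $E$.

We first show that $\alpha_B=O(B^{-2})$. Consider
\[
V=\sum_{j=1}^B\ \sum_{i\ge0:\,|i-\nu j|\le B^{0.6}}x_iz_j .
\]
Under $Q$ this is a centered quadratic form in independent signs, with variance $O(B^{1.6})$. Under $P$, except with probability $e^{-B^c}$, the path makes at least $pB/2$ copies, and each copied pair $(i,j)$ appears in the sum. Given such a path, $V$ is the number of copies plus a centered quadratic form in the input bits and inserted bits. Each product of two distinct signs occurs at most twice, so the variance is again $O(B^{1.6})$. The $L^{20}$ norm of a quadratic form in signs is at most $19$ times its $L^2$ norm \cite[Theorem 9.21]{OD}. Hence for $E=\{V\ge pB/4\}$, both $P(E^c)$ and $Q(E)$ are $O(B^{-4})$, as required.

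Next put
\[
\theta_d=\E\sum_z\sqrt{2^{-B}\P_\x((Z_1,\dots,Z_B)=z,\ S_B=d)}\le\min\{\alpha_B,\P(S_B=d)^{1/2}\}.
\]
The first bound for $d\le2\nu B$ and the second for larger $d$ give $\sum_d\theta_d=O(1/B)$. Fix $B$ so that this sum is at most $1/2$. For $t=kB$, split $P_\x(z)$ according to the values of $S_B,S_{2B},\dots,S_{kB}$. Each term is a product of $k$ factors that depend on disjoint intervals of $\x$ and of $z$. Since the square root is subadditive, $\alpha_{kB}\le(\sum_d\theta_d)^k\le2^{-k}$.
\end{proof}

Let $\w$ have length $\ell$. We say that $z\in\{\pm1\}^t$ {\bf matches} $\w$ if
\[
P_\w^\circ(z):=\P_\w((Z_1,\dots,Z_t)=z,\ S_t\le h_0)\ge e^{c_0t}2^{-t}.
\]
Dynamic programming decides this in time $t^{O(1)}$.

Now take $\w=\x[g,g+\ell)$. A {\bf match at time $j\ge t$} means that $(Z_{j-t+1},\dots,Z_j)$ matches $\w$. Let $\rho=\rho(g,t)$ be the first time $j>\tau_g$ with a match. For fixed $\x$ this is a stopping time of the channel. For $W\ge1$ let $\cE=\cE(g,t,W)$ be the event that
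\begin{enumerate}
\item[(i)] no $t$ consecutive bits of the trace of $\x[\max\{g-W,0\},g)$ match $\w$, and
\item[(ii)] there is a match at time $\tau_g+t$, and $S_{\tau_g+t}\le g+h_0$.
\end{enumerate}
On $\cE$ we have
\begin{equation}\label{eq:rho}
\tau_g<\rho\le\tau_g+t,\qquad g\le S_\rho\le g+h_0 .
\end{equation}
Moreover, on $\cE$ a scan for the first match finds $\rho$ if it starts at any time in $[\tau_{g-W}+t,\tau_g]$. When $g\le W$, it may start at any time up to $\tau_g$.

\begin{lemma}\label{lem:test}
For uniform $\x$ we have $\P(\cE^c\mid\x[0,g))\le CWe^{-ct}$.
\end{lemma}

\begin{proof}
A uniform input gives a uniform output, so $\E P^\circ_\w(z)\le2^{-t}$. A fixed $z$ therefore matches $\w$ with probability at most $e^{-c_0t}$. The trace in (i) is independent of $\w$ and has expected length at most $W/\nu$, so a union bound handles (i). Condition (ii) fails with probability at most
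\[
\P(S_t>h_0)+\E\sum_{z\text{ not matching}}P_\w^\circ(z)\le e^{-ct}+e^{c_0t/2}\alpha_t .\qedhere
\]
\end{proof}

\section{Cutting a trace}\label{sec:cut}

For $\w$ of length $\ell$, consider the following experiment. Choose $S_0$ uniformly from $\{0,\dots,h_0\}$, run the channel for $8t$ steps, and condition on $S_{8t}\le\ell$. For each starting point the condition has probability $1-O(e^{-ct})$, and under it no bit beyond $\w$ is used. Let $\gamma$ be the path and $z$ the output. Draw a second path $\gamma'$ from the conditional law of $\gamma$ given $z$, independently of $\gamma$. Write $Q_\w$ for the joint law, and $S'_j$ for the pointer of $\gamma'$. The pairs $(\gamma,z)$ and $(\gamma',z)$ have the same law.

Let $H(\gamma)$ be the number of bits written when the pointer of $\gamma$ first equals $h$, or $8t$ if it never does. Define the random integer
\[
\Cut_\w(z)=H(\gamma'),
\]
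with value $0$ if $z$ has probability zero. It can be sampled from $\w$ and $z$ in time $t^{O(1)}$, by computing forward probabilities and sampling the steps backwards.

Let $\cG$ be the event that both paths satisfy $S_t<h\le S_{7t}$, and that $S_j=S_j'$ for some $j\in(0,t]$ and for some $j\in(7t,8t]$.

\begin{lemma}\label{lem:meet}
For uniform $\w$ we have $\E\,Q_\w(\cG^c)\le Ce^{-ct}$.
\end{lemma}

\begin{proof}
The conditions on $S_t$ and $S_{7t}$ fail with probability $O(e^{-ct})$. Fix one of the two time intervals. For $e=(s,s')$ with $0\le s\le s'\le\ell$, let $p_e(y)$ be the probability that the channel started at $s$ writes $y$ in $t$ steps and ends at $s'$. Let $f_{e,e'}(y)$ be the probability that two independent paths, conditioned in this way on $(e,y)$ and $(e',y)$, have different pointers after each of the $t$ steps.

Under $Q_\w$, the probability that $\gamma$ has endpoints $e$ and writes $y$ in our interval is at most $2p_e(y)$. The same holds for $\gamma'$. By the Markov property, the probability of no meeting in the interval is at most
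\begin{equation}\label{eq:nomeet}
2\sum_{e,e'}\sum_y\min\{p_e(y),p_{e'}(y)\}f_{e,e'}(y).
\end{equation}

We claim that for all $e,e'$,
\begin{equation}\label{eq:second}
\E\sum_y2^tp_e(y)p_{e'}(y)f_{e,e'}(y)\le1 .
\end{equation}
A given path writes $y$ with probability $2^{-t}\prod(1+w_iy_j)$, where the product is over its copied pairs $(i,j)$. These pairs form an increasing matching between input and output positions. Two paths that do not meet share no pair, since a copy $(i,j)$ forces $S_j=i+1$. Nor does the union of their matchings contain a cycle. Indeed, let $j$ be the least output position on a cycle, with neighbors $i<i'$. The other edge at $i$ lies in the same matching as $(i',j)$, so it leads to an output position below $j$, a contradiction. The union is thus a forest. Removing leaves one at a time shows that the product of $1+w_iy_j$ over its edges has mean $1$ for uniform $\w$ and $y$. Summing over pairs of paths, weighted by their probabilities, proves \eqref{eq:second}.

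Put $K=e^{c_0t}$. By considering whether or not $p_e(y)\ge K2^{-t}$, we get
\[
\min\{p_e,p_{e'}\}f_{e,e'}\le K^{-1}2^tp_ep_{e'}f_{e,e'}+\sqrt{K2^{-t}p_e}.
\]
So the expectation of \eqref{eq:nomeet} is at most $2(\ell+1)^4(K^{-1}+\sqrt K\alpha_t)\le Ce^{-ct}$.
\end{proof}

For $\w=\x[g,g+\ell)$, define the {\bf risk}
\[
r(g,t,W)=\P_\x(\cE(g,t,W)^c)+Q_\w(\cG^c).
\]
It depends only on $\x[\max\{g-W,0\},g+\ell)$. From these bits we can simulate, in expected time $Wt^{O(1)}$, a $\{0,1,2\}$-valued variable whose mean is the risk. Lemmas~\ref{lem:test} and~\ref{lem:meet} give
\begin{equation}\label{eq:risk}
\E\big[r(g,t,W)\mid\x[0,g)\big]\le CWe^{-ct}.
\end{equation}

\begin{proposition}\label{prop:cut}
Fix any $\x$. Put $\tau^*=\rho+\Cut_\w(Z_{\rho+1},\dots,Z_{\rho+8t})$, or $\tau^*=0$ if $\rho=\infty$. Then
\[
\TV\big((Z,\tau^*),(Z,\tau_{g+h})\big)\le Ct\big(r(g,t,W)+e^{-ct}\big).
\]
\end{proposition}

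\begin{proof}
On $\cG$, exchange the portions of $\gamma$ and $\gamma'$ between their first and last meeting times. This is an involution of $\cG$. It preserves $Q_\w$, because $(\gamma,\gamma',z)$ has weight $Q_\w(\gamma,z)Q_\w(\gamma',z)/Q_\w(z)$ and the numerator is a product over steps. It fixes $S_0$, $S_{8t}$ and $z$. It exchanges $H(\gamma)$ with $H(\gamma')$, since both paths reach $h$ during a step in $(t,7t]$. Hence, under $Q_\w$,
\begin{equation}\label{eq:switch}
\TV\big((S_0,S_{8t},z,H(\gamma)),(S_0,S_{8t},z,H(\gamma'))\big)\le Q_\w(\cG^c).
\end{equation}
Conditioning on a value of $S_0$ multiplies this bound by at most $2(h_0+1)$.

Now condition the real channel on its history up to step $\rho$. By \eqref{eq:rho}, at a cost of $\P_\x(\cE^c)$ we need only consider histories with $\rho<\infty$ and $s:=S_\rho-g\in[0,h_0]$. Up to an error $O(e^{-ct})$, the next $8t$ steps and their output have the law of $(\gamma,z)$ given $S_0=s$, and $\tau_{g+h}=\rho+H(\gamma)$. Also $\tau^*=\rho+H(\gamma')$. The law of the remaining output depends on all these variables only through $S_{8t}$. The claim follows from \eqref{eq:switch}.
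\end{proof}

\section{Reconstruction from cut traces}\label{sec:decode}

\subsection{Bit statistics}

Let $\pi_{ij}$ be the probability that $x_i$ is copied to $Z_j$, so that $\E_\x Z_j=\sum_i\pi_{ij}x_i$. We use the following estimate, which rests on \cite{DOS,NP} and is the unshifted case of \cite[Lemma 21]{HPPZ}. If $s\ge2$, and the sequence $y$ has entries in $[-1,1]$ with $y_0=\dots=y_{s-1}=0$ and $|y_s|\ge1/2$, then
\begin{equation}\label{eq:mean}
\max_{j\le Cs}\Big|\sum_i\pi_{ij}y_i\Big|\ge\delta_s:=\exp(-Cs^{1/3}).
\end{equation}
Padding finite strings with known bits, one obtains $D(m)\le\exp(O(m^{1/3}))$. Padding also shows that $D$ is nondecreasing.

\begin{lemma}\label{lem:lp}
Given $\x[0,s)$ and the values $\E_\x Z_j$ for $j\le Cs$ to within $\delta_s/4$, one can compute $x_s$ in time $s^{O(1)}$.
\end{lemma}

\begin{proof}
Take a large constant $C'$. Discard the terms with $i\ge C's$, and round the data and the $\pi_{ij}$ to $C's$ binary places. This changes each comparison of a sum with its estimate by at most $\delta_s/8$. By linear programming, find $u\in[-1,1]^{C's}$ that extends $\x[0,s)$ and reproduces the estimates to within $\delta_s/2$. The truncation of $\x$ is one solution. Half its difference from $u$, extended by zeros, violates the conclusion of \eqref{eq:mean}. So $|u_s-x_s|<1$, and $x_s$ is the sign of $u_s$.
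\end{proof}

\subsection{Weighted subword counts}

For a word $v$ of length $k$, let $c_\zeta(v)=\sum_{i\ge0}\zeta^i\,\mathbf 1\{\x[i,i+k)=v\}$.

\begin{lemma}\label{lem:counts}
There is a constant $C_1$ such that the following holds for large $m$, $k\le m$ and $1-2/m\le\zeta\le1-1/m$. For each $v$ there is a function $F$ of the first $O(m^2)$ bits of a trace with $|\E_\x F-c_\zeta(v)|\le m^{-2}/2$ for all $\x$. Both $|F|$ and the time needed to compute $F$ are at most $(me^k)^{C_1}$.
\end{lemma}

\begin{proof}
On bounded sequences with the supremum norm, define $(Tf)(s)=f(s+1)$ and $(Xf)(s)=x_sf(s)$. Then
\begin{equation}\label{eq:count}
c_\zeta(v)=\Big((1-\zeta T)^{-1}\prod_{j=0}^{k-1}\frac{T+v_jXT}{2}\;\mathbf 1\Big)(0).
\end{equation}
For $\epsilon\in\{0,1\}$ let $(A_\epsilon f)(s)=\E_\x[Z_1^\epsilon f(S_1)\mid S_0=s]$. By the Markov property,
$(A_{\epsilon_1}\cdots A_{\epsilon_d}\mathbf 1)(0)=\E_\x\prod_jZ_j^{\epsilon_j}$.
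It therefore suffices to approximate the operator in \eqref{eq:count} by a noncommutative polynomial in $A_0,A_1$ whose coefficients do not depend on $\x$. Conditioning on the first move gives
\[
A_0=(1-aT)^{-1}(b+pT),\qquad A_1=p(1-aT)^{-1}XT .
\]

Put
\[
U=(T-a)(1-aT)^{-1}=-a+\frac{1-a^2}{p+ab}(A_0-b).
\]
Since $1+aU=(1-a^2)(1-aT)^{-1}$, we have
\[
T+v_jXT=(1+aU)^{-1}\Big(U+a+v_j\frac{1-a^2}{p}A_1\Big).
\]
The map $\xi\mapsto(\xi-a)/(1-a\xi)$ preserves the closed unit disk, so $U$ has spectral radius at most $1$. Thus $\|(aU)^i\|\le C\theta^i$ with $\theta=(1+a)/2<1$. Expand each of the $k$ factors $(1+aU)^{-1}$ as a geometric series, and drop the terms whose exponents sum to more than $d$. The error in the product is at most $C^k\theta^{d/2}(1-\sqrt\theta)^{-k}$, which is below $m^{-4}$ for some $d=O(k+\log m)$. What remains is a polynomial in $A_0,A_1$ of degree at most $k+d$. Its number of terms and its coefficients are $e^{O(k+d)}$.

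The first factor in \eqref{eq:count} has norm at most $m$. From $T=(A_0-b)(p+aA_0)^{-1}$ we get
\[
(1-\zeta T)^{-1}=\frac{p+aA_0}{p+\zeta b}\sum_{i\ge0}\Big(\frac{\zeta-a}{p+\zeta b}\Big)^iA_0^i .
\]
Here $\|A_0\|\le1$, and the ratio equals $1-(1-b)(1-\zeta)/(p+\zeta b)\in(0,1-c/m]$. Stopping at $i=m^2$ costs $O(me^{-cm})$. The product of the two polynomials has the required properties.
\end{proof}

\subsection{A decoder for the difficult places}

\begin{proposition}\label{prop:local}
There is a constant $C_0$ such that the following holds when $m$ is large and
\begin{equation}\label{eq:N}
\max\{D(m),m^{C_0}\}\le N\le\exp(m^{0.4}).
\end{equation}
There are an algorithm and a function $\Gamma$ with $\E\,\Gamma(\x)^2\le N^C$ for uniform $\x$. Given the first $O(m^2)$ bits of $C_0mN$ traces of a uniform $\x$, the algorithm outputs $\x[0,\lfloor m/2\rfloor)$ within time $\Gamma(\x)$, with probability at least $1-e^{-cm}$.
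\end{proposition}

\begin{proof}
{\em Step 1: most of the prefix.} Let $k=\lfloor\log N/(4C_1)\rfloor$ and $\zeta=1-1/m$. For $C_0$ large we have $k\ge100\log m$. By Lemma~\ref{lem:counts} and Hoeffding's inequality, we can also estimate all the numbers $c_\zeta(v)$ and $c_{\zeta^2}(v)$ to within $m^{-2}$, except with probability $e^{-m}$. Assume that the estimates are this accurate.

Say that $v$ {\em claims} a position $i<m$ if its two estimates are within $2m^{-2}$ of $\zeta^i$ and $\zeta^{2i}$. Every claim is true. Indeed $\zeta^i\ge1/4$, so $v$ occurs, and its first occurrence $i'$ satisfies
\[
c_{\zeta^2}(v)/c_\zeta(v)\le\zeta^{i'}\le c_\zeta(v).
\]
Both ends are $\zeta^i+O(m^{-2})$, which forces $i'=i$. Conversely, a word that occurs at $i<m$ and at no other position below $m^2$ does claim $i$.

Call the intervals $[jk,(j+1)k)$ with $0\le jk<m$ {\em cells}. A cell is {\em resolved} if some word claims its left endpoint. It is {\em repeated} if its word also occurs at another position below $m^2$. Every unresolved cell is repeated. Let $R$ be the number of repeated cells.

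Fix $d$ cells and a second position for each. The resulting equalities between bits form a graph with at least $dk$ non-isolated vertices. It has a spanning forest with at least $dk/2$ edges, so the equalities hold with probability at most $2^{-dk/2}$. Therefore
\begin{equation}\label{eq:R}
\P(R\ge d)\le m^{3d}2^{-dk/2}\le2^{-dk/4}\le m^{-17d}.
\end{equation}
Since $\sum_vc_\zeta(v)=m$, at most $6m$ words have estimated $c_\zeta$ at least $1/5$, and the word of each cell is among them. Fill the unresolved cells with these words in all possible ways. This gives a list $\mathcal L$ of at most $(6m)^R$ strings, one of which begins with $\x[0,m)$.

{\em Step 2: places to cut.} Let $t=\lceil C_2\log N\rceil$, where $C_2$ is a large constant. Then $k\le\ell\le Ck$ and $\ell=o(m)$. Fix $B=\lfloor m/(3\ell)\rfloor$ disjoint {\em blocks} $[g,g+\ell)\subset[m/2,m)$. Call a block {\em good} if it meets no repeated cell and $r(g,t,m)\le N^{-2}$.

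By \eqref{eq:risk}, the second condition fails with probability at most $e^{-ct}$ given all earlier bits. So it fails for $B/4$ or more blocks with probability at most $2^Be^{-ctB/4}\le e^{-c'm}$. A cell meets at most two blocks, and $\P(R\ge B/8)\le e^{-c'm}$ by \eqref{eq:R}. Hence, except with probability $2e^{-c'm}$, more than half of the blocks are good.

{\em Step 3: pairwise tests.} Consider each block that meets only resolved cells, so that its word $\w$ is known. Scan every trace from its start for a match with $\w$, giving up at time $m^2$. Apply $\Cut_\w$ and keep the part before the cut. Divide the results into $C_0m$ groups of size $N$. For two strings of length $g+h$, let each group vote for the one with the larger likelihood, with ties broken in a fixed way. Among the prefixes of length $g+h$ of the strings in $\mathcal L$, select one that wins a strict majority against all the others, if there is one. Output the most frequent prefix of length $\lfloor m/2\rfloor$ among the strings selected for the various blocks.

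Fix $\x$ and a good block, and perform the cuts with its true word. The scan finds $\rho$ unless $\cE$ fails or $\tau_g+t>m^2$. By Proposition~\ref{prop:cut}, each retained piece is within $O(tN^{-2})\le1/(15N)$ in total variation of a trace of $\x[0,g+h)$. Since $N\ge D(g+h)$, each group prefers the true string to any given rival with probability at least $2/3-1/15=3/5$. For large $C_0$, the true string beats all its rivals, of which there are fewer than $2^m$, except with probability $e^{-m}$. This event does not involve $\mathcal L$, so the traces of Step 1 may be reused. A union bound over the blocks proves correctness.

The time is at most $\Gamma=N^C(6m)^{2R}$, and \eqref{eq:R} gives $\E(6m)^{4R}\le2$.
\end{proof}

\section{Alignment rules}\label{sec:align}

From now on $m$ is a large constant multiple of $\log n$. We assume \eqref{eq:N}, which loses nothing because $N$ may be decreased to $\lfloor\exp(m^{0.4})\rfloor$. The constant $C_0$ may be enlarged. Put $M=C_0mN$ and $J=\lfloor5\log_2N\rfloor$, and note that $J^2=o(m)$.

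There is a {\bf level} for each $j$ with $j_0\le j\le\log_2n$, where $j_0$ is a large constant. Level $j$ uses the first $K_j$ traces and tests of length $t_j$, where
\[
(K_j,t_j)=\begin{cases}(\lceil2^{j/5}m\rceil,\ j^2)&\text{if }j\le J,\\ (M,\ \lfloor m/(48\nu)\rfloor)&\text{if }j>J.\end{cases}
\]
Both sequences are nondecreasing. Let $\ell_j$ and $s_j$ be the values of $\ell$ and $\ell-h$ for $t=t_j$, so that $\ell_j\le\min\{2^j,m/4\}$. Put
\[
\Delta_j=\lceil2^{0.6j}\rceil,\qquad W_j=\lceil2^{0.7j}\rceil,\qquad r_j(g)=r(g,t_j,W_j).
\]

Suppose that $\widehat\tau$ estimates $\tau_{g'}$ and $0\le g-g'\le2^{j+2}$. The {\bf level $j$ search} from $g'$ to $g$ sets $u=\widehat\tau+\lfloor(g-g')/\nu\rfloor$. It returns the first time in $[u-\Delta_j,u+2\Delta_j]$ at which there is a match with $\x[g,g+\ell_j)$, or $u$ if there is none.

Let $i\in[m,n)$ be the index of the first unknown bit. Its {\bf checkpoints} are
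\[
g_j(i)=\max\{0,\ 2^j(\lfloor i/2^j\rfloor-1)\}.
\]
They are nonincreasing in $j$ and satisfy $i-g_j(i)<2^{j+1}$. When $g_j(i)>0$, also $i-g_j(i)\ge2^j$. If $g_j(i)=0$, set $\widehat\tau_j=0$. Otherwise let $\widehat\tau_j$ be the result of the level $j$ search from $g_{j+1}(i)$ to $g_j(i)$, using $\widehat\tau_{j+1}$. This uses only known bits of $\x$, and $\widehat\tau_j$ changes only when $\lfloor i/2^j\rfloor$ does.

The {\bf level $j$ cut} at $i$ makes one more level $j$ search, from $g_j(i)$ to $i-\ell_j$. It then applies $\Cut_\w$, with $\w=\x[i-\ell_j,i)$, to the next $8t_j$ bits. Call the resulting time $\widehat\tau$.

\begin{lemma}\label{lem:align}
For every $\x$, the total variation distance between $(Z,\widehat\tau)$ and $(Z,\tau_{i-s_j})$ is at most
\[
\varepsilon_j(i):=Ct_j\big(r_j(i-\ell_j)+e^{-ct_j}\big)+\sum_{j'\ge j:\ g_{j'}(i)>0}r_{j'}(g_{j'}(i)).
\]
\end{lemma}

\begin{proof}
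Consider a level $j$ search from $g'$ to $g$ whose initial estimate is within $t_{j+1}$ of $\tau_{g'}$. Outside an event of probability $C\exp(-c2^{j/5})$ that depends only on the path,
\[
|\tau_g-\tau_{g'}-(g-g')/\nu|\le\Delta_j/2,\qquad\text{and}\qquad\tau_g-\tau_{g-W_j}\ge3\Delta_j\ \text{ if }g>W_j .
\]
As $t_{j+1}+1\le\Delta_j/2$, we then have $|u-\tau_g|\le\Delta_j$. The scan starts in $[\tau_g-2\Delta_j,\tau_g]$ and is allowed to reach $\tau_g+t_j$. On $\cE(g,t_j,W_j)$ it therefore returns $\rho(g,t_j)$, which is within $t_j$ of $\tau_g$.

Apply this inductively, starting from the exact value $\tau_0=0$, down the checkpoints and then to the last search. The exceptional path events have total probability at most $Ce^{-ct_j}$, and each event $\cE^c$ has probability at most the corresponding risk. Outside all these events, $\widehat\tau$ is the time $\tau^*$ of Proposition~\ref{prop:cut}.
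\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

We first put $m$ uniform bits of our own in front of $\x$, and prepend a simulated trace of them to each trace. Renaming $n+m$ as $n$, we may assume that $\x[0,m)$ is known. We also continue $\x$ by an infinite uniform string, generated as needed. The end of each trace is located by binary search, and the first $m^3$ output bits of the continuation are appended. Requests for later bits are answered arbitrarily. Outside the exceptional events in the proof of Lemma~\ref{lem:align}, the procedures below read nothing beyond time $\tau_n+O(m^2)$. So the bound of that lemma still applies to the bits they use. This preparation takes expected time $Mm^{O(1)}=o(n)$.

\subsection{The algorithm}

For $j\le J$, to {\bf vet} a pair $(g,j)$ is to estimate $r_j(g)$ by the average of $K_j$ fresh simulations. The pair is {\bf approved} if this average is at most $2^{-j/10}$. For $i=m,\dots,n-1$ we do the following.

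\begin{enumerate}
\item For each level $j$ whose checkpoint is new and positive, in decreasing order of $j$, compute $\widehat\tau_j$ for the first $K_j$ traces. If $j\le J$, also vet $(g_j(i),j)$.

\item Try the levels $j=j_0,\dots,J$ in increasing order. To try $j$, vet $(i-\ell_j,j)$. Call $j$ {\bf usable} if this pair is approved, and so is every pair $(g_{j'}(i),j')$ with $j\le j'\le J$ and $g_{j'}(i)>0$. At the first usable level, apply the level $j$ cut to $K_j$ traces. Average each of the first $Cs_j$ bits after the cut, and obtain $x_i$ from Lemma~\ref{lem:lp}.

\item If no level is usable, apply the level $J+1$ cut to all $M$ traces. Run the algorithm of Proposition~\ref{prop:local} on the parts after the cut. Its output contains $x_i$, because $s_{J+1}\le m/4$.
\end{enumerate}
We abort if the total time exceeds $n^3$.

\subsection{Correctness}

We analyze the ideal run, in which there is no time limit and stage $i$ is given the true $\x[0,i)$. The real run agrees with it until the first error or the abort. In the ideal run the vetting does not look at the traces, and given $\x$ the traces are cut independently of one another.

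Choose the ratio $m/\log n$ large. By \eqref{eq:risk}, $\E r_j(g)\le n^{-10}$ at the levels $j>J$. So except with probability $n^{-2}$, all these risks with $g\le n$ are at most $n^{-6}$. By Hoeffding's inequality, a pair with $r_j(g)>2\cdot2^{-j/10}$ is approved with probability at most $e^{-m/2}$. So except with probability $n^{-2}$, no such pair is approved. We exclude these two events.

A usable level $j$ then has $\varepsilon_j(i)\le Cj^22^{-j/10}$. By Lemma~\ref{lem:align} and Hoeffding's inequality, the averages in Step 2 are within $Cj^22^{-j/10}$ of the bit statistics of $\x[i-s_j,\infty)$, except with probability $Cj^2e^{-m/2}$. Since $s_j=O(j^2)$, we have $\delta_{s_j}\ge\exp(-Cj^{2/3})$. For large $j_0$ the accuracy is better than $\delta_{s_j}/4$, and Step 2 returns $x_i$.

For Step 3, imagine that it is run at every $i$. We have $\varepsilon_{J+1}(i)\le n^{-5}$ and $M\le n$. So its input is within $n^{-4}$ in total variation of $M$ independent traces of the uniform string $\x[i-s_{J+1},\infty)$. Except with probability $n^{-4}+e^{-cm}$, the decoder returns the correct bit within time $\Gamma_i=\Gamma(\x[i-s_{J+1},\infty))$.

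All the exceptional events together have probability $O(n^{-2})$.

\subsection{Running time}

A search, cut or simulation at level $j$ takes expected time at most $2^{0.7j}t_j^{O(1)}$, with an exponent independent of $C_0$. Level $j$ has at most $n2^{-j}$ positive checkpoints. The total expected cost of Step 1 is therefore at most a constant times
\[
nm\sum_{j\le J}2^{-j/10}j^{O(1)}+nMm^{O(1)}\sum_{j>J}2^{-0.3j}.
\]
The first term is $O(n\log n)$. The second is at most $nm^{O(1)}N^{-1/2}$, which is $O(n)$ for large $C_0$.

By Markov's inequality and \eqref{eq:risk}, a pair $(g,j)$ fails to be approved with probability at most $2^{j/10}\E r_j(g)\le Ce^{-cj^2}$. Summing over the checkpoints, for each $i$ and $j\le J$,
\begin{equation}\label{eq:usable}
\P(\text{level $j$ is not usable at $i$})\le Ce^{-cj^2}.
\end{equation}
Trying and using level $j$ takes expected time $O(2^jm)$. For $j>j_0$ this happens only if level $j-1$ is not usable. By \eqref{eq:usable}, Step 2 costs $O(m)$ per index in expectation.

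Outside the exceptional events, Step 3 costs at most $N^C+\Gamma_i$. It is reached with probability at most $Ce^{-cJ^2}$. By Cauchy--Schwarz, it contributes at most $N^Ce^{-c\log^2N}=O(1)$ per index.

Thus, outside an event of probability $O(n^{-2})$, the ideal run is correct and its duration is bounded by a random variable of mean $O(n\log n)$. This variable exceeds $n^3$ with probability $O(n^{-2}\log n)$. The real run therefore succeeds with probability at least $1-1/n$. Its expected time is $O(n\log n)+n^3\cdot O(n^{-2})=O(n\log n)$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

\subsection{The number of probes}

Call an input position {\bf unseen} if no probed bit is a copy of it. We will show that many positions are unseen, by comparing the experiment with one on a string of length $n+1$.

Let $Q=\lfloor cn\log n\rfloor$, and note that $a>0$. After its random choices are fixed, the algorithm is a ternary decision tree of depth at most $Q$. So there are at most $3^Q$ possible sets of probes. We may assume that traces are first touched in the order $1,2,\dots$.

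In each touched trace, split the sequence of moves after every move that writes a probed bit. Call the nonempty pieces {\bf gaps}. There are at most $2Q$ of them. The {\bf record} consists of $\x$, the answers to the probes, and, for each gap, the number of moves of each kind and the kind of its last move. Rearranging the other moves within a gap changes no answer. Hence a possible record has probability $2^{-n}$, times $1/2$ for each probed insertion, times a factor for each gap. For a gap of $L$ moves with $d$ deletions and $e$ insertions, this factor is $a^db^ep^{L-d-e}$ times the number of arrangements of its first $L-1$ moves.

Suppose the last move of a gap is made with the pointer at $s'$, and that of the preceding gap with the pointer at $s$. For a first gap take $s=-1$. We say that the gap {\bf covers} the positions in $(s,s']$. Each $i\in[0,n)$ is covered exactly once in each touched trace, and $|(s'-s)-(L-e)|\le1$.

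Given a record and a position $i$, place a new bit in front of $x_i$. In each gap covering $i$, add one deletion before the last move. The result is a record for the same decision tree on strings of length $n+1$. It has the same answers and one more unseen position, namely $i$. The factor of each altered gap is multiplied by at least $aL/(d+1)$. Summed over the two values of the new bit, the probability of the new record is at least $\Lambda_i$ times that of the old one, where
\[
\Lambda_i=\prod_{\text{gaps covering }i}\frac{aL}{d+1}.
\]

We claim that for small $c$, with probability $1-o(1)$,
\begin{equation}\label{eq:Lambda}
\sum_{i<n}\Lambda_i\ge\sqrt n .
\end{equation}
For each gap put $Y=((d-aL)^2+(e-bL)^2)/L$. Using $\log u\le u-1$ and $s'-s=(1-b)L+(bL-e)+O(1)$, we get
\begin{equation}\label{eq:logLambda}
-\sum_{i<n}\log\Lambda_i\le\sum_{\rm gaps}(s'-s)\frac{d+1-aL}{aL}\le\frac{1-b}{a}\sum_{\rm gaps}(d-aL)+C\sum_{\rm gaps}(1+Y).
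\end{equation}

Within one trace, $\sum(d-aL)$ is the total number of deletions minus $a$ times the total number of moves. It does not depend on the probes, has mean zero by Wald's identity, and has variance $O(n)$. Whether a trace is touched is decided by the earlier traces. The first sum on the right of \eqref{eq:logLambda} thus has second moment $O(nQ)$, and is $o(n\log n)$ in probability.

For the second sum, first fix the set of probes. Given the earlier gaps, a gap ends after a prescribed number of written bits or a prescribed number of pointer advances, whichever comes first. Consider either rule alone, with prescribed number $k$. Then $d-aL$ is a sum of $k$ independent, identically distributed, centered variables with exponential tails, and $L\ge\max\{k,|d-aL|\}$. Bernstein's inequality gives $\P((d-aL)^2/L>y)\le2e^{-c'y}$, and the same holds for $e-bL$. So $\E[e^{c''Y}\mid\text{earlier gaps}]\le2$ for some $c''>0$. A union bound over the sets of probes now gives
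\[
\P\Big(\sum Y>C'Q\Big)\le3^Q\,2^{2Q}e^{-c''C'Q}=o(1)
\]
for a large constant $C'$ independent of $c$. For small $c$, the right side of \eqref{eq:logLambda} is therefore at most $\frac12n\log n$ with probability $1-o(1)$. Jensen's inequality yields \eqref{eq:Lambda}.

Apply the construction to all records that satisfy \eqref{eq:Lambda} and have at most $\log n$ unseen positions. A new record together with $i$ determines the old record, and $i$ must be unseen in the new one. So each new record arises at most $1+\log n$ times. The new records have total probability at most $1$, so the old ones have total probability at most $(1+\log n)/\sqrt n$.

It follows that more than $\log n$ positions are unseen with probability $1-o(1)$. Given the rest of the record, the bits at these positions are uniform, while the output is determined. The success probability is at most $2^{-\log n}+o(1)=o(1)$. This proves (a).

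\subsection{The number of traces}

Let $M=m(D(m)-1)$. Choose distinct $u,v$ of length $m$ for which $D(m)-1$ traces give total variation distance less than $2/3$. Their affinity $\beta=\sum_z\sqrt{\mu_u(z)\mu_v(z)}$ satisfies $\beta^{D(m)-1}\ge1/3$. By Cauchy--Schwarz,
\[
\sum\min\{\mu_u^{\otimes M},\mu_v^{\otimes M}\}\ge\beta^{2M}/2\ge9^{-m}/2 .
\]
Divide $\x$ into blocks of length $m$, and reveal the block boundaries in all $M$ traces. The blocks become independent estimation problems. Each of $u,v$ has prior probability $2^{-m}$, so the least possible error probability for a block is at least $18^{-m}/2$. The success probability is at most $(1-18^{-m}/2)^{\lfloor n/m\rfloor}$. This tends to zero because $18^m\le n^{3/4}$, which proves (b). \qed

\end{document}
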